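# Change point analysis: the exact detection boundary and a Hankel transform test that attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the exact constant, how large a change in the eigenvalue distribution of a sequence of positive definite matrices must be in order to be detectable. The location of the change, its Sobolev smoothness and the underlying distribution are unknown. The dimension is fixed, the change is measured in $L^2$, the densities have a bounded, polynomially decaying envelope, and the adjacent segments have length at least a power of the sample size. A multiscale permutation test based on empirical Hankel transforms detects changes above the boundary. It does so in the presence of other changes, and under geometric mixing with square integrable pair densities. Below the boundary every test has trivial worst-case power, already for independent data. We prove this for one change at an unknown location, one central change, and a changed segment. The same results hold for random vectors. In contrast, the Hankel test with a fixed Wishart weight attains no polynomial rate.

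## 1 Introduction

A basic question about a change point test is whether another test could find smaller changes. In parametric models the answer is often known together with its constant. Examples include certain regimes of the Gaussian mean problem [17] and scans in exponential families [2].

Much less is known when the whole distribution may change. A common method compares empirical integral transforms before and after each candidate location. Hušková and Meintanis [13] used characteristic functions. Lukić and Milošević [18] treated positive definite matrices by means of the orthogonally invariant Hankel transform of [10]. They derived a null limit and studied the power by simulation, which leaves open the best choice of weight and the best attainable power. For kernel and density-based change point methods, the available guarantees concern consistency, or rates up to constants or logarithms [8, 19, 20]; see [25] for a recent review. Adaptive rates are known for kernel two-sample tests [16, 24], and a density-based two-sample test for matrices appears in [22]. We know of no exact detection constant for a change between unknown densities.

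We obtain this constant. Suppose that a change has $L^2$ size $\rho$, Sobolev norm of order $s$ at most $R$, and effective sample size $N$. Under the assumptions of Section 2, the boundary for $m\times m$ matrices is

$$
A_s\,\frac{N^2\rho^{4+m/s}}{V^2R^{m/s}}=2\Lambda,\qquad
A_s=\frac{(2\pi)^m}{v_m}\,\frac{m+2s}{m+4s}\Big(\frac{m}{m+4s}\Big)^{m/(2s)}. \tag{1}
$$

Here $v_m$ is the volume of the unit ball in $\mathbb R^m$, and $V$ is an explicit functional of the unknown densities. For a sample of size $n$, the boundary is sharp in the following problems:

1) one change at an unknown location, where $\Lambda\sim2\log\log n$ in the worst case;
2) one change near a fixed fraction of the sample, where $\Lambda\sim\log\log n$;
3) an interior changed segment of polynomial length $L=o(n)$, where $\Lambda\sim\log(n/L)+\log\log n$.

A single test attains all three. It knows none of $s$, $R$, $V$ and $N$, and no long-run variance enters its boundary for dependent data.

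The closest results concern Gaussian white noise. There the form of $A_s$ and the optimal weight are due to Ermakov [6]. The price of adaptation was found by Spokoiny [26] and sharpened in [15], and the price of searching many channels was studied by Ingster and Lepski [14]. We also borrow scale-dependent calibration from [5], the paired statistic from [9], weighted aggregation of permutation tests from [24], and the principle that smoothing suppresses dependence from [11]. The work here is to retain the constant under an unknown density, permutation calibration and dependence, and near repeated eigenvalues, where the Hankel measure degenerates.

Section 2 defines the model and the test. Section 3 proves its validity and power. Section 4 proves the lower bound and examines the statistic of [18]. Section 5 gives two examples, and the Appendix summarizes the procedure.

## 2 The test statistic

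Fix $m\ge1$ and $\nu\ge-1/2$. Let $X_1,\dots,X_n$ be positive definite $m\times m$ matrices, and let $Y_t$ be the vector of ordered square roots of the eigenvalues of $X_t$. The test uses only the $Y_t$, so the eigenvectors are arbitrary. Under the null hypothesis of [18], the $Y_t$ are i.i.d. Put

$$
\mathcal C=\{x_1>\dots>x_m>0\},\qquad \omega(x)=\prod_i x_i^{2\nu+1}\prod_{i<i'}(x_i^2-x_{i'}^2).
$$

Up to a constant, $\omega(x)dx$ is the image of $(\det X)^\nu dX$. Densities and $L^2$ norms on $\mathcal C$ refer to this measure unless stated otherwise.

**Definition 1.** Let $J_\nu(T,X)={}_0F_1(\nu+\frac{m+1}2;-T,X)$ be the normalized Bessel function of two matrix arguments. Put

$$
j(x,\xi)=J_\nu\big(\operatorname{diag}(\xi_i^2/4),\operatorname{diag}(x_i^2)\big),\qquad
\mathcal Hf(\xi)=c_0^{-1}\int_{\mathcal C}j(x,\xi)f(x)\omega(x)\,dx,
$$

where $c_0=\int_{\mathcal C}e^{-|x|^2/2}\omega(x)dx$. Also put

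$$
\mathcal E(x,r)=c_0^{-2}\int_{\xi\in\mathcal C,\ |\xi|\le r}j(x,\xi)^2\omega(\xi)\,d\xi .
$$

Thus $\mathcal H$ is a multiple of the orthogonally invariant Hankel transform. The function $j$ is the Dunkl–Bessel function of type $B_m$ with multiplicities $(\nu+\frac12,\frac12)$, evaluated at $(x,i\xi)$ [23]. We use three known facts.

**(H1)** The kernel $j$ is real, symmetric and bounded, and $\mathcal H$ extends to a unitary involution of $L^2(\omega)$. The operator $\mathcal L=\mathcal H|\xi|^2\mathcal H$ equals $-\omega^{-1}\operatorname{div}(\omega\nabla)$ on $C_c^\infty(\mathcal C)$ [4].

**(H2)** $\omega(x)\mathcal E(x,r)\le Cr^m$ for all $x\in\mathcal C$ and $r>0$.

**(H3)** For each $x\in\mathcal C$, $\;r^{-m}\omega(x)\mathcal E(x,r)\to(2\pi)^{-m}v_m$ as $r\to\infty$.

For (H2), note that $\mathcal E(x,r)$ is at most $e$ times the diagonal of the heat kernel of $\mathcal L$ at time $r^{-2}$. By [1], that kernel is at most a constant divided by the $|\omega|$-measure of the ball $B(x,1/r)$. This measure is at least $cr^{-m}\omega(x)$. Fact (H3) is the interior Weyl law, which holds for any semibounded self-adjoint extension of an elliptic operator with smooth coefficients [12].

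**The model.** The change points divide $\{1,\dots,n\}$ into segments on each of which $(Y_t)$ is strictly stationary. Let $\beta(l)$ be the largest, over $t$, of the absolute regularity coefficients between $(Y_i)_{i\le t}$ and $(Y_i)_{i>t+l}$. For the power result we assume, for a fixed $M\ge1$:

- **(A1)** $\beta(l)\le Me^{-l/M}$.
- **(A2)** Each $Y_t$ has a density bounded by $G(x)=M(1+|x|)^{-m-\deg\omega-1/M}$, where $\deg\omega=m(2\nu+m)$.
- **(A3)** For $t\ne t'$, the pair $(Y_t,Y_{t'})$ has a density of norm at most $M$ in $L^2(\omega\otimes\omega)$.

For independent observations, (A2) implies the other two.

**Definition 2.** Consider a change between times $k$ and $k+1$. Let the adjacent segments have lengths $L_-,L_+$ and marginal densities $p_-,p_+$. Put

$$
N=\frac{L_-L_+}{L_-+L_+},\qquad \rho=\|p_+-p_-\|,\qquad V^2=\max_\pm\int_{\mathcal C}p_\pm(x)^2\,dx,
$$

$$
\Lambda=\log\frac{\min(k,n-k)}N+\log\log\frac{en}N+\log\log n .
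$$

The change is *$(s,R)$-smooth* if $\|\mathcal L^{s/2}(p_+-p_-)\|\le R$. Its *strength* $u\ge0$ is then defined by

$$
u^2=A_sN^2\rho^{4+m/s}R^{-m/s}V^{-2}.
$$

Only the difference of the densities needs to be smooth. The integral defining $V$ does not contain $\omega$.

**Blocks and windows.** Put $d=\lceil\log\log n\rceil$, $B=\lceil(\log n)^3\rceil$ and $B_0=\lceil(\log n)^2\rceil$. Cut the sample into $n'=\lfloor n/(B+B_0)\rfloor$ consecutive pieces of length $B+B_0$. The first $B$ observations of a piece form a *block*. For independent data one may instead take $B=1$ and $B_0=0$, with the same proofs.

For each integer $l\ge1$ such that $g=\lceil n'e^{-l/d}\rceil\ge2$, divide the pieces into consecutive *runs* of $g$ pieces, dropping an incomplete last run. A *window* consists of $a$ consecutive runs, one skipped run, and the next $b$ runs, where $1\le a,b\le d$.

The $r$th *group* of a window, $1\le r\le g$, consists of the $r$th block of each of the $a+b$ retained runs. Let $D_r(\xi)$ be the mean of $j(Y_t,\xi)$ over its $a$ left blocks minus the mean over its $b$ right blocks. This is a difference of two empirical Hankel transforms. With $w_s(t)=(1-t^{2s})_+$, define

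$$
U=\frac{c_0^{-2}}{g(g-1)}\sum_{r\ne r'}\int_{\mathcal C}D_r(\xi)D_{r'}(\xi)\,w_s(h|\xi|)\,\omega(\xi)\,d\xi . \tag{2}
$$

We use all $s\in\{i/d:1\le i\le d^2\}$ and all $h\in\{e^{-i/d}:0\le i\le2d\log n\}$.

**Calibration.** Let $U^*$ be (2) computed after permuting the blocks within each group, uniformly and independently across groups. The p-value is $P^*(U^*\ge U)$, where $P^*$ denotes probability given the data.

An index $\iota$ specifies a window together with $s$ and $h$. Let $i^*\ge1$ be the position of the skipped run, counted from the nearer end of the sample. Put $\varpi(t)=t^{-1}(1+\log t)^{-2}$ and choose

$$
\alpha_\iota\propto\varpi(l)\varpi(i^*),\qquad \sum_\iota\alpha_\iota=\alpha .
$$

A window is *flagged* if one of its p-values is at most the corresponding $\alpha_\iota$. The test rejects if some window is flagged. Since $\varpi$ is summable,

$$
\alpha_\iota\ge \frac{c\,\alpha\,\varpi(l)\varpi(i^*)}{d^5\log n}. \tag{3}
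$$

## 3 Asymptotic results

**Theorem 1.** *Let $0<\alpha<1$.*

*(i) Without (A1)–(A3), the probability of flagging some window that contains no change point is at most $\alpha+n\beta(B_0)$. For independent observations it is at most $\alpha$.*

*(ii) Fix $M$ and $\epsilon>0$, and assume (A1)–(A3). Consider an $(s,R)$-smooth change with $s,R\in[1/M,M]$, $N\ge n^{1/M}$ and*

$$
u\ge(1+\epsilon)\sqrt{2\Lambda}.
$$

*With probability tending to one, the test flags a window containing this change point and no other. The convergence is uniform over all such sequences and changes.*

We first prove a tail bound with the Gaussian constant. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms.

**Lemma 1.** *Let $Z_1,\dots,Z_g$, $g\le n$, be i.i.d. centered elements of a separable Hilbert space, and put $\Gamma=EZ_1\otimes Z_1$. Suppose that, for some $H>0$ and $\kappa=n^{-c}$ with fixed $c>0$,*

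$$
\|\Gamma\|_{\rm HS}\le H,\qquad \|\Gamma\|_{\rm op}\le\kappa H,\qquad \|Z_1\|^2\le\kappa gH .
$$

*Then, uniformly for $0\le t\le\log n$,*

$$
P\Big(\sum_{r<r'}\langle Z_r,Z_{r'}\rangle\ge \frac{t\,gH}{\sqrt2}\Big)\le e^{-(1-o(1))t^2/2}+2n^{-3}.
$$

*Proof.* Put $S_r=Z_1+\dots+Z_r$ and $y=4\log n$. The sum is a martingale with increments $\Delta_r=\langle S_{r-1},Z_r\rangle$ and conditional variances $\|\Gamma^{1/2}S_{r-1}\|^2$.

Let $S$ be a sum of i.i.d. centered vectors of norm at most $z$, whose covariance operator has norm at most $v$. Bousquet's inequality [3] states that, with probability at least $1-e^{-y}$,

$$
\|S\|\le E\|S\|+\sqrt{2y(v+2zE\|S\|)}+zy/3 .
$$

For $S=\Gamma^{1/2}S_r$ we may take $z=\kappa H\sqrt g$ and $v=g\kappa^2H^2$, and $E\|S\|\le H\sqrt r$. Hence, outside an event of probability $n^{-3}$, we have $\|\Gamma^{1/2}S_r\|\le H\sqrt r+o(H\sqrt g)$ for all $r$. The conditional variances then sum to at most $v_0=(\frac12+o(1))g^2H^2$.

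Given $Z_r$, the increment $\Delta_r$ is a sum of independent centered variables bounded by $\kappa gH$, with total variance at most $(\kappa gH)^2$. By Bernstein's inequality, $\max_r\Delta_r\le z_0:=2y\kappa gH$ outside another event of probability $n^{-3}$.

The variables $\min(\Delta_r,z_0)$ are supermartingale increments bounded above by $z_0$. Freedman's inequality [7] bounds by $\exp\{-x^2/(2v_0+2z_0x)\}$ the probability that their sum is at least $x$ while their conditional variances sum to at most $v_0$. Take $x=tgH/\sqrt2$, for which $z_0x=o(v_0)$. ∎

Integration in polar coordinates gives, for $I_i=I_i(s)=(2\pi)^{-m}\int_{\mathbb R^m}w_s(|\xi|)^i\,d\xi$,

$$
I_1=\frac{v_m}{(2\pi)^m}\frac{2s}{m+2s},\qquad \frac{I_2}{I_1}=\frac{4s}{m+4s},\qquad A_s=\frac{I_2}{2I_1^2}\Big(\frac m{m+4s}\Big)^{m/(2s)}. \tag{4}
$$

*Proof of Theorem 1.* The joint law of the blocks is within $n\beta(B_0)$, in total variation, of the product of their laws [27]. We may therefore work with independent blocks. In a window without a change point they are i.i.d., so each p-value is valid. A union bound proves (i).

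Under (A1), $n\beta(B_0)\to0$. We prove (ii) in three steps. Step (I) selects one index. Step (II) bounds the observed statistic from below, and Step (III) bounds its permutation distribution. All constants and $o(1)$ terms are uniform over the stated class, and $c>0$ may change from line to line.

**Step (I).** Suppose that $L_-\le L_+$; the other case is symmetric. Take

$$
a=\lfloor\sqrt d\rfloor,\qquad b=\min\big(d,\lfloor aL_+/L_-\rfloor\big).
$$

Take the largest $g$ in the grid for which the run length $\lambda=g(B+B_0)$ satisfies $(a+1)\lambda\le L_-$. Then $(b+1)\lambda\le L_+$ as well. Skip the run containing time $k$. The retained runs lie in the two segments adjacent to the change.

Define $N'$ by $1/N'=1/(agB)+1/(bgB)$. We have $agB\sim L_-$. If $b<d$, then $bgB\sim L_+$. If $b=d$, both $1/(bgB)$ and $1/L_+$ are $o(1/L_-)$. Thus

$$
N'\sim N,\qquad N/g\le CBd .
$$

Moreover $i^*\le Cd\min(k,n-k)/N$ and $l\le Cd\log(Cdn/N)$. Since $\log d=o(\Lambda)$, (3) gives

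$$
\alpha_\iota\ge e^{-(1+o(1))\Lambda}. \tag{5}
$$

Also $\log\log n\le\Lambda\le\log n$ for large $n$.

By (A2), $V$ is bounded above. It is bounded away from zero by the Cauchy–Schwarz inequality, because a fixed ball carries half the mass of every density bounded by $G$.

Let $\rho_0\le\rho$ be the number which, substituted for $\rho$ in the formula for $u$, gives $(1+\epsilon)\sqrt{2\Lambda}$. Define $h_0$ by

$$
h_0^{2s}R^2=\frac m{m+4s}\,\rho_0^2 .
$$

Then $h_0\asymp(\Lambda/N^2)^{1/(m+4s)}$, so $n^{-2}\le h_0\le n^{-c}$ for large $n$. Choose grid values $h\sim h_0$ and $s'\in[s,s+1/d]$, and write $w=w_{s'}(h|\cdot|)$. Put

$$
\sigma=\frac{V\sqrt{2I_2(s)}}{N h^{m/2}},\qquad \mu=w^{1/2}\,\mathcal H(p_--p_+).
$$

Since $w_{s'}(t)\ge1-t^{2s}$ for all $t\ge0$, (H1) and (4) give

$$
\|\mu\|^2\ge\rho_0^2-h^{2s}R^2=(1+\epsilon+o(1))\sqrt{2\Lambda}\,\sigma . \tag{6}
$$

These relations also show that

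$$
\sigma\le n^{-c},\qquad g\sigma\ge n^{c}. \tag{7}
$$

**Step (II).** Put $\phi(x)=c_0^{-1}w^{1/2}j(x,\cdot)\in L^2(\omega)$. For $0\le f\le G$ let

$$
\Sigma_f=\int\phi(x)\otimes\phi(x)\,f(x)\omega(x)\,dx .
$$

By (H1), $\int\langle\phi(x),v\rangle^2\omega(x)dx=\|w^{1/2}v\|^2$ for every $v$. Hence $\|\Sigma_f\|_{\rm op}\le M$. Using $2f(x)f(y)\le f(x)^2+f(y)^2$, we also get

$$
\|\Sigma_f\|_{\rm HS}^2\le\int\|w^{1/2}\phi(x)\|^2f(x)^2\omega(x)\,dx .
$$

Now

$$
\|w^{1/2}\phi(x)\|^2=\int_0^1\mathcal E(x,r/h)\,d\big(-w_{s'}^2(r)\big).
$$

By (H2), (H3) and monotonicity in $r$, the function $h^m\omega(x)\mathcal E(x,r/h)$ is bounded and, for each $x$, converges to $(2\pi)^{-m}v_mr^m$ uniformly in $r\le1$. Dominated convergence with the envelope $G^2$ yields

$$
\|\Sigma_f\|_{\rm HS}^2\le h^{-m}\Big(I_2(s)\int f^2dx+o(1)\Big),\qquad
\|\Sigma_f\|_{\rm HS}^2\le Ch^{-m}\int f^2dx . \tag{8}
$$

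Write

$$
U=\frac1{g(g-1)}\sum_{r\ne r'}\langle Z_r,Z_{r'}\rangle,\qquad Z_r=c_0^{-1}w^{1/2}D_r .
$$

Let $Z_r^*$ be the permuted version of $Z_r$. The $Z_r$ are i.i.d. with mean $\mu$. Unconditionally, the $Z_r^*$ are i.i.d. with mean zero.

Both have the form $\sum_tc_t\phi(Y_t)$. The coefficients are independent of the data and satisfy $\sum|c_t|=2$ and $\sum c_t^2=g/N'$. For $t\ne t'$, the tensor $E\phi(Y_t)\otimes\phi(Y_{t'})$ is the image of the pair density under the contraction $(w^{1/2}\mathcal H)^{\otimes2}$. Its Hilbert–Schmidt norm is therefore at most $M$. Thus the second moment operator of either vector has the form

$$
\Gamma=\frac g{N'}\Sigma_{\bar p}+\Gamma',\qquad \|\Gamma'\|_{\rm HS}\le4M, \tag{9}
$$

where $\bar p$ is a convex combination of $p_-$ and $p_+$. The dependence within blocks affects only $\Gamma'$. By (7) and (8),

$$
\|\Gamma\|_{\rm op}\le C,\qquad \|\Gamma\|_{\rm HS}\le H,\quad\text{where } H=(1+o(1))\,g\sigma/\sqrt2 . \tag{10}
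$$

The variance formula for a U-statistic gives $\operatorname{Var}U\le C\|\mu\|^2/g+C\sigma^2$. By (6), (7) and $\Lambda\to\infty$, this is $o(\|\mu\|^4)$. Consequently, with probability tending to one,

$$
U\ge(t_0+1)\sigma,\qquad t_0=(1+\epsilon/2)\sqrt{2\Lambda}. \tag{11}
$$

**Step (III).** The vector $\phi(x)$ can be large where $\omega(x)$ is small, so we treat that region separately. Write $Z_r^*=Z_r^++Z_r^-$, where $Z_r^+$ collects the observations with $\omega(Y_t)>\sqrt\sigma$. Both parts are centered, since the permuted coefficients have mean zero. Formula (9) holds for their second moment operators $\Gamma^\pm$, with $\bar p$ restricted to the corresponding region. So does (10).

By (H2), $\|Z_r^+\|^2\le Ch^{-m}/\sqrt\sigma$. Since $h^{-m}\asymp N^2\sigma^2$,

$$
\frac{\|Z_r^+\|^2}{gH}\le C(N/g)^2\sqrt\sigma\le n^{-c}.
$$

Lemma 1 therefore applies to the U-statistic $U^+$ formed from the $Z_r^+$. For large $n$ it gives

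$$
E\,P^*(U^+\ge t_0\sigma)\le e^{-(1+\epsilon/2)\Lambda}+2n^{-3}.
$$

By (5) and Markov's inequality, $P^*(U^+\ge t_0\sigma)\le\alpha_\iota/2$ with probability tending to one.

It remains to bound

$$
F=U^*-U^+=\frac1{g(g-1)}\sum_{r\ne r'}\langle Z_r^-,Z_{r'}^*+Z_{r'}^+\rangle .
$$

The function $\omega$ is a product of nonnegative powers of linear forms. Hölder's inequality gives $\int\omega^{-c}G^2dx<\infty$ for small $c>0$. Hence $\int_{\omega\le\sqrt\sigma}G^2dx\le n^{-c}$, and (7)–(9) give $\|\Gamma^-\|_{\rm HS}\le n^{-c}H$. Terms of $F$ with different sets $\{r,r'\}$ are uncorrelated, so

$$
EF^2\le Cg^{-2}H\|\Gamma^-\|_{\rm HS}\le n^{-c}\sigma^2 .
$$

Thus $E^*F^2\le n^{-c/2}\sigma^2$ with probability tending to one.

Given the data, $F$ is a sum of functions of two of the $g$ independent left–right assignments. Each assignment is uniform on at most $4^d$ values. The hypercontractive inequality for finite product spaces [21, Chapter 10] gives

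$$
(E^*|F|^q)^{1/q}\le q\,4^d\,(E^*F^2)^{1/2},\qquad q\ge2 .
$$

Since $4^d=n^{o(1)}$, a large fixed $q$ yields $P^*(|F|\ge\sigma)\le n^{-2}\le\alpha_\iota/2$. Together with (11), this shows that the p-value is at most $\alpha_\iota$ with probability tending to one. ∎

## 4 Power study

Our comparison of power is theoretical. We first compare the test with all other tests, and then with the statistic of [18].

Fix $\tau\in(0,1)$ and a sequence $L_n=o(n)$ with $L_n\ge n^c$ for some $c>0$. Consider three configurations.

| | Change points | $\Lambda_n$ |
|---|---|---|
| (a) | one, with $N\ge n^{1/3}$ | $2\log\log n$ |
| (b) | one, within $n^{2/3}$ of $\tau n$ | $\log\log n$ |
| (c) | two in $[n/4,3n/4]$, at a distance in $[L_n/2,2L_n]$ | $\log(n/L_n)+\log\log n$ |

In each of them $\Lambda\le(1+o(1))\Lambda_n$ uniformly. Under the assumptions of Theorem 1(ii), strength $(1+\epsilon)\sqrt{2\Lambda_n}$ therefore suffices for detection.

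**Theorem 2.** *Fix a continuous density $p\le G/2$, numbers $R>0$ and $0<\epsilon<1$, and a compact interval $\mathcal S\subset(0,\infty)$ of positive length. Choose one of (a)–(c). Let $\mathcal A_n$ be the class of laws of independent matrices with that configuration such that:*

- *every $Y_t$ has a density between $(1-\epsilon)p$ and $(1+\epsilon)p$;*
- *every change is $(s,R)$-smooth for some $s\in\mathcal S$, with strength $u\ge(1-\epsilon)\sqrt{2\Lambda_n}$.*

*Let $P_0$ be the law of i.i.d. matrices with Haar distributed eigenvectors, independent of the eigenvalues, for which $Y_t$ has density $p$. Then every sequence of tests $\Psi_n$ satisfies*

$$
\inf_{P\in\mathcal A_n}E_P\Psi_n\le E_{P_0}\Psi_n+o(1).
$$

The tests in Theorem 2 may depend on $p$. Thus the unknown density and the permutation calibration cost nothing in the leading constant.

*Proof.* We give all matrices independent Haar eigenvectors, so only the $Y_t$ carry information. Step (I) builds functions on a cube that imitate the weight $w_s$. Step (II) turns them into random changes of density. Step (III) shows that a mixture of these changes cannot be distinguished from $P_0$.

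Fix an interior point $s_0$ of $\mathcal S$ and a small $\eta>0$. Write $I_i=I_i(s_0)$ and $\kappa_0=m/(m+4s_0)=1-I_2/I_1$.

**Step (I).** We construct $\ell>0$ and finitely many real orthogonal functions $\psi_i\in C_c^\infty((0,\ell)^m)$ of integral zero such that, in Lebesgue norms,

$$
(1-\eta)I_1\le a_1:=\ell^{-m}\sum_i\|\psi_i\|^2\le I_1,\qquad \ell^{-m}\sum_i\|\psi_i\|^4\le I_2, \tag{12}
$$

and, for all $s$ in a neighborhood of $s_0$,

$$
\sum_i\|(-\Delta)^{s/2}\psi_i\|^2\le(1+\eta)\kappa_0\sum_i\|\psi_i\|^2 . \tag{13}
$$

Take $\varphi\in C_c^\infty((0,1)^m)$ with $0\le\varphi\le1$ and $\int\varphi^2$ close to one. Put $\varphi_\ell=\varphi(\cdot/\ell)$ and consider the operator $S=\varphi_\ell\,w_{s_0}(\sqrt{-\Delta})\,\varphi_\ell$. It satisfies $0\le S\le I$, and its range consists of smooth functions compactly supported in the cube. Plancherel's theorem gives

$$
\operatorname{tr}S=I_1\|\varphi_\ell\|^2,\qquad \operatorname{tr}S^2\le I_2\|\varphi_\ell\|^2 .
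$$

As $\ell\to\infty$, it also gives

$$
\operatorname{tr}\big[(-\Delta)^{s_0/2}S(-\Delta)^{s_0/2}\big]=\iint\frac{|\xi+\xi'|^{2s_0}\,w_{s_0}(|\xi|)\,|\hat\varphi_\ell(\xi')|^2}{(2\pi)^{2m}}\,d\xi\,d\xi'\sim(I_1-I_2)\|\varphi_\ell\|^2 .
$$

Let $\mathbf 1$ be the indicator of the cube, and put

$$
S'=S-\frac{S\mathbf 1\otimes S\mathbf 1}{\langle\mathbf 1,S\mathbf 1\rangle}.
$$

Then $0\le S'\le S$, $S'\mathbf 1=0$ and $\operatorname{tr}S'\ge\operatorname{tr}S-1$. Fix a large $\ell$ and write the spectral decomposition as $S'=\sum_i\psi_i\otimes\psi_i$. Keeping sufficiently many terms gives (12), and (13) with strict inequality at $s_0$. Continuity in $s$ completes the construction.

**Step (II).** Let $Q\subset\{x\in\mathcal C:p(x)>0\}$ be a finite union of closed cubes with

$$
V_Q^2:=\int_Qp^2dx\ge(1-\eta)\int_{\mathcal C} p^2dx .
$$

An *index* is a pair $(\chi,h)$, consisting of a time profile $\chi:[0,\infty)\to[-1,1]$ and a bandwidth. Write $N=\int\chi^2$, and fix a small $c_1>0$. The profiles are as follows.

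- In (a), put $N_0=\sqrt n$. Use $\chi=1_{[0,N]}$, where $N$ ranges over the integer powers of $(\log n)^4$ in $[N_0,N_0^{1+c_1}]$.
- In (b), use only $\chi=(1-\tau)1_{[0,\tau n]}-\tau1_{(\tau n,\,n+n^{2/3}]}$. Put $N_0=N\sim\tau(1-\tau)n$.
- In (c), use the indicators of $\lfloor n/(3L_n)\rfloor$ disjoint intervals of length $L_n$ in $[n/3,2n/3]$. Put $N_0=L_n$.

The bandwidth ranges over the integer powers of $(\log n)^{-4}$ for which $h^{-2s_0-m/2}\in[N_0,N_0^{1+c_1}]$. There are $(\log n)^{1-o(1)}$ of these. In all three cases the number $K$ of indices satisfies $\log K\sim\Lambda_n$. The estimates below are uniform over the indices.

For a given index, define $\theta$ and $\rho_*$ by

$$
\tfrac12N^2\theta^4h^mV_Q^2I_2=2(1-\epsilon)\Lambda_n,\qquad \rho_*^2=\theta^2V_Q^2a_1 . \tag{14}
$$

Define $s$ by

$$
h^{2s}R^2=(1+2\eta)\kappa_0\rho_*^2 . \tag{15}
$$

Then

$$
s=\frac{\log N}{2\log(1/h)}-\frac m4+o(1).
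$$

For small $c_1$, this $s$ lies in $\mathcal S$, satisfies (13), and is as close to $s_0$ as we wish. In particular $\theta\asymp h^s\to0$.

Use the cells $z+(0,\ell h)^m\subset Q$ with $z\in\ell h\mathbb Z^m$. With independent uniform signs $\varsigma_{z,i}$, put

$$
\delta=\sum_{z,i}\varsigma_{z,i}\delta_{z,i},\qquad
\delta_{z,i}(x)=\theta\,\frac{p(z)\sqrt{\omega(z)}}{\omega(x)}\,\psi_i\Big(\frac{x-z}h\Big).
$$

The integral of $\delta\omega$ over each cell is zero, and $|\delta|\le C\theta p$. Orthogonality and Riemann summation give $\|\delta\|\sim\rho_*$, uniformly over the signs.

We next check smoothness. For $\psi\in C_c^\infty(\mathbb R^m)$, put

$$
\mathcal R\psi=h^{-m/2}\sqrt{\omega(z)}\;\omega^{-1}\psi\big((\cdot-z)/h\big).
$$

By (H1), as $h\to0$, uniformly in $z\in Q$ and for each integer $r\ge0$,

$$
\langle\mathcal R\psi,\mathcal R\psi'\rangle\to\langle\psi,\psi'\rangle,\qquad
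\|(h^2\mathcal L)^r\mathcal R\psi-\mathcal R(-\Delta)^r\psi\|\to0 .
$$

The space $(1-\Delta)^rC_c^\infty$ is dense in $L^2(\mathbb R^m)$, and $(1+h^2\mathcal L)^{-r}$ is a contraction. It follows that

$$
\langle\mathcal R\psi,(1+h^2\mathcal L)^{-r}\mathcal R\psi\rangle\to\langle\psi,(1-\Delta)^{-r}\psi\rangle .
$$

By the Stone–Weierstrass theorem, the spectral measure of $h^2\mathcal L$ at $\mathcal R\psi$ converges weakly to that of $-\Delta$ at $\psi$. Its integer moments are bounded, so its moments of order $s$ converge uniformly for $s\in\mathcal S$. By (13),

$$
E\|\mathcal L^{s/2}\delta\|^2=\sum_{z,i}\|\mathcal L^{s/2}\delta_{z,i}\|^2\le(1+\eta+o(1))\,\kappa_0\rho_*^2h^{-2s}.
$$

The functions $\delta_{z,i}$ have bounded overlap and squared norms $O(\theta^2h^m)$. Therefore

$$
\operatorname{Var}\|\mathcal L^{s/2}\delta\|^2\le2\sum_{z,i}\sum_{z',i'}\langle\mathcal L^s\delta_{z,i},\delta_{z',i'}\rangle^2
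\le C\theta^2h^m\sum_{z,i}\|\mathcal L^s\delta_{z,i}\|^2\le C\theta^4h^{m-4s}.
$$

The last expression is $O(h^m)$. By (15), $\|\mathcal L^{s/2}\delta\|\le R$ with probability tending to one.

Consider now a Poisson process on $[0,\infty)\times\mathcal C$ with intensity

$$
\big(p(x)+\chi(t)\delta(x)\big)\,\omega(x)\,dt\,dx .
$$

Let $Y_1,\dots,Y_n$ be the marks of its first $n$ points. The arrival times form a unit rate Poisson process. Given these times and the signs, the marks are independent.

With probability tending to one, the sample has the required configuration. Each change then has density difference $\pm\delta$, effective sample size $(1+o(1))N$, and $V^2=\int p^2dx+o(1)$. By (4), (12), (14) and (15), its strength satisfies

$$
\frac{u^2}{2\Lambda_n}\ge(1-\epsilon)(1-\eta)^3\,\frac{A_s\,[(1+2\eta)\kappa_0]^{-m/(2s)}}{A_{s_0}\,\kappa_0^{-m/(2s_0)}}+o(1).
$$

Choose $\eta$, and then $c_1$, so small that this exceeds $(1-\epsilon)^2$. The conditional law of the sample then belongs to $\mathcal A_n$ with probability tending to one.

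**Step (III).** For a given index, let $W$ be the likelihood ratio of the whole Poisson process, averaged over the signs, with respect to the process with $\delta=0$. Let $E_0$ denote expectation under the latter. It suffices to show that the average of the $K$ likelihood ratios tends to one in $L^1$.

Put $f=\delta/p$ and $\langle f,f'\rangle_p=\int ff'p\,\omega$. We use the exponential formula for a Poisson process with intensity measure $\Pi$:

$$
E_0\prod_{\text{points}}(1+\Phi)=\exp\int\Phi\,d\Pi .
$$

We have $W=\prod_zW_z$, with independent factors of mean one corresponding to the cells. Let $f_z$ be the restriction of $f$ to a cell, and let $f_z^1,f_z^2,\dots$ be independent copies. For $r\le4$,

$$
E_0W_z^r=E\exp\Big\{\sum_{A\subset\{1,\dots,r\},\ |A|\ge2}\ \int\chi^{|A|}dt\int\prod_{i\in A}f_z^i\;p\,\omega\,dx\Big\}.
$$

Put $\zeta=N\theta^2h^m\asymp\sqrt{\Lambda_nh^m}$, which tends to zero. The terms with $|A|=2$ are $O(\zeta)$, and the others are $O(\theta\zeta)$. By the symmetry of the signs, all terms are centered and mutually uncorrelated. Expanding the exponential gives

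$$
E_0W_z^r=1+\binom r2v_z+o(\zeta^2),\qquad v_z=\tfrac12N^2E\langle f_z^1,f_z^2\rangle_p^2=O(\zeta^2).
$$

Hence $E_0(W_z-1)^2=v_z+o(\zeta^2)$ and $E_0(W_z-1)^4=o(\zeta^2)$. By the Cauchy–Schwarz inequality, $E_0|W_z-1|^3=o(\zeta^2)$.

In a cell, the functions $\delta_{z,i}/p$ have inner products $\theta^2h^mp(z)(\langle\psi_i,\psi_{i'}\rangle+o(1))$ with respect to $\langle\cdot,\cdot\rangle_p$. Thus (12) and (14) give

$$
\sum_zv_z\le2(1-\epsilon+o(1))\Lambda_n .
$$

For $y\ge-1$ we have

$$
(1+y)^{1+\epsilon}\le1+(1+\epsilon)y+\tfrac12\epsilon(1+\epsilon)y^2+|y|^3 .
$$

There are $O(h^{-m})$ cells, and $h^{-m}\zeta^2\asymp\Lambda_n$. Multiplying over the cells, we obtain

$$
E_0W^{1+\epsilon}\le\exp\{\epsilon(1-\epsilon^2+o(1))\Lambda_n\}=o(K^\epsilon). \tag{16}
$$

Next take two different indices $(\chi,h)$ and $(\chi',h')$ with $h'\le h$. Then

$$
E_0WW'=E\exp\Big\{\langle f,f'\rangle_p\int\chi\chi'\Big\}=E\exp(\varsigma^\top\mathbf A\varsigma')
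$$

for a deterministic matrix $\mathbf A$. Each small cell meets boundedly many large cells. So $\mathbf A$ has $O(h'^{-m})$ nonzero entries, each of size $O(\theta\theta'h'^m|\int\chi\chi'|)$. By (14) and the spacing of the indices,

$$
\|\mathbf A\|_{\rm HS}^2\le C\Lambda_n\frac{(\int\chi\chi')^2}{NN'}\Big(\frac{h'}h\Big)^{m/2}\le\frac{C\Lambda_n}{(\log n)^2}\to0 .
$$

Applying $\cosh x\le e^{x^2/2}$ twice replaces the signs by independent standard Gaussian variables. Therefore

$$
E_0WW'\le\det(I-\mathbf A^\top\mathbf A)^{-1/2}=1+o(1). \tag{17}
$$

Finally put $\widetilde W=W1\{W\le K\}$. By (16),

$$
E_0(W-\widetilde W)\le K^{-\epsilon}E_0W^{1+\epsilon}\to0,\qquad E_0\widetilde W^2\le K^{1-\epsilon}E_0W^{1+\epsilon}=o(K).
$$

By these bounds and (17), the average of the $\widetilde W$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to one in $L^2$, so the average of the $W$ tends to one in $L^1$. ∎

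We turn to the statistic of [18]. Let $S_k=\sum_{t\le k}J_\nu(\cdot,X_t)$, and let $\|\cdot\|_{\mathcal W}$ be the $L^2$ norm for a fixed Wishart distribution $\mathcal W$. For $0<\gamma\le1$, the statistic can be written as

$$
\mathcal I_{n,\gamma,\nu}=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^{\gamma-1}\frac1n\Big\|S_k-\frac knS_n\Big\|_{\mathcal W}^2 .
$$

**Theorem 3.** *Fix $0<\gamma\le1$, a continuous density $p\le G/2$, and $s,R,\epsilon>0$. For large $n$ there are independent samples satisfying (A2), with one $(s,R)$-smooth change at $\lfloor n/2\rfloor$ of size $\rho\ge n^{-\epsilon}$, for which $\mathcal I_{n,\gamma,\nu}$ has the same limit distribution as for i.i.d. observations with density $p$.*

By Theorem 1, the new test detects these changes whenever $\epsilon<2s/(4s+m)$.

*Proof.* Put $h=n^{-\epsilon/(2s)}$ and fix an integer $r\ge1$ with $h^{2r}\le1/n$. Take a nonzero $\varphi\in C_c^\infty(\mathcal C)$ supported where $p>0$, and define

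$$
\delta=c\,h^s(h^2\mathcal L)^r\big[\varphi(x)\cos(x_1/h)\big].
$$

Each fixed power of $h^2\mathcal L$ maps $\varphi\cos(x_1/h)$ to itself plus a uniform $O(h)$ error. Hence $\|\delta\|\asymp h^s$ and $\|\delta\|_\infty=O(h^s)$, and $\|\mathcal L^{s/2}\delta\|\le R$ for small fixed $c$. By (H1), $\int\delta\omega=0$ and $|\mathcal H\delta(\xi)|\le C|\xi|^{2r}/n$. Use the density $p$ before the change and $p+\delta$ after it.

Couple this sample $(X_t')$ with a null sample $(X_t)$, independently over $t$, so that $\max_tP(X_t'\ne X_t)\to0$. The differences $\Delta_t=J_\nu(\cdot,X_t')-J_\nu(\cdot,X_t)$ satisfy $\max_tE\|\Delta_t\|_{\mathcal W}^2\to0$. Since $\mathcal W$ has all moments, they also satisfy $\|E\Delta_t\|_{\mathcal W}\le C/n$. The Hájek–Rényi inequality and $\sum_{k\le n}k^{\gamma-1}=O(n^\gamma)$ give

$$
n^{-\gamma}\max_{k\le n}\ k^{\gamma-1}\Big\|\sum_{t\le k}\Delta_t\Big\|_{\mathcal W}^2\to0\quad\text{in probability}.
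$$

The same holds with time reversed. These two maxima bound, up to a constant, the statistic evaluated on $(\Delta_t)$. The square root of the statistic is a seminorm of the sequence of summands, so its values on the two samples differ by $o_P(1)$. ∎

## 5 Examples

### 5.1 Example 1: Wishart matrices

A Wishart density proportional to $(\det X)^{a-(m+1)/2}\operatorname{etr}(-\Sigma X)$ satisfies (A2), for large $M$, whenever $a\ge\nu+(m+1)/2$. Solving (1) for $\rho$ gives

$$
\rho\asymp\big(\sqrt\Lambda/N\big)^{2s/(4s+m)}.
$$

The exponent involves the number $m$ of eigenvalues, although a matrix has $m(m+1)/2$ free entries.

The first distribution simulated in [18] has $m=2$, $a=5/2$ and $\Sigma=I$, with $\nu=1$. Here $p(x)=\frac{16}3e^{-|x|^2}$ and $\int_{\mathcal C}p^2dx=16\pi/9$. Also $A_1=8\pi/9$. For a change of smoothness $s=1$ between densities tending to $p$, we get $u\sim N\rho^3/(\sqrt2R)$. The boundary for an unknown location is therefore

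$$
N\rho^3=R\sqrt{8\log\log n}.
$$

### 5.2 Example 2: random vectors

For observations $Y_t\in\mathbb R^m$, take

$$
\mathcal C=\mathbb R^m,\qquad \omega=1,\qquad j(x,\xi)=\cos\langle x,\xi\rangle+\sin\langle x,\xi\rangle .
$$

Then $\mathcal L=-\Delta$ and $\mathcal E(x,r)=(2\pi)^{-m}v_mr^m$, so (H1)–(H3) hold. The proofs apply unchanged, with $\deg\omega=0$ in (A2).

The statistic (2) now compares empirical characteristic functions, as in [13]. Theorems 1 and 2 give the exact boundary (1) for a change in a Lebesgue density on $\mathbb R^m$, with the usual Sobolev seminorm.

## Conclusion

Under (A1)–(A3), the empirical Hankel transform yields a change point test whose leading detection constant cannot be improved in any of the configurations (a)–(c). This is achieved by replacing the fixed Wishart weight with the weights $w_s(h|\xi|)$ and sharing the level among windows and bandwidths.

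The power results are asymptotic and keep $m$ fixed. They involve iterated logarithms, and we have not studied performance in small samples. Growing dimension, segments shorter than any power of $n$, and the limiting power on the boundary itself are not covered.

## Appendix

**Algorithm 1. Multiscale Hankel permutation test at level $\alpha$.**

1. Compute $Y_1,\dots,Y_n$, and form the blocks and windows of Section 2.
2. For each window and each grid pair $(s,h)$, compute $U$ from (2).
3. Compute its p-value by permuting blocks within groups.
4. Flag the window if one of its p-values is at most the corresponding $\alpha_\iota$.
5. Return the flagged windows, and reject the null hypothesis if there is at least one.
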